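# Stable points of the Goore game: a short proof by conservation of volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the players of a Goore game use the $L_{R-I}$ algorithm with a small learning parameter, their action probabilities follow an ordinary differential equation (ODE) over bounded time intervals. Thathachar and Arvind identified the stable points of this ODE with the pure Nash equilibria of the game. A short, self-contained proof is given here, which neither lists the equilibrium points nor linearizes at them. For arbitrary mean payoffs, the asymptotically stable points are exactly the strict Nash equilibria. If consecutive mean payoffs differ, as they do in the strictly unimodal case, every other equilibrium point is unstable. The ODE approximation is obtained from one supermartingale. The proofs also cover the parallel algorithm and games among several groups of players.

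**Keywords:** Learning automata, Goore game, Nash equilibrium, Lyapunov stability, Liouville's theorem.

## 1. Introduction

In the Goore game of Tsetlin [1], each of $N$ players repeatedly votes for one of two actions. All receive the same random payoff, whose mean $g_l$ depends only on the number $l$ of votes for the first action. The players have to find a good value of $l$ without communicating.

Thathachar and Arvind [2] studied the game with each player using the linear reward-inaction ($L_{R-I}$) algorithm. They derived an ODE from weak convergence theory [3]. Their main result is that the pure Nash equilibria are asymptotically stable points of this ODE and that all its other equilibrium points are unstable. It is stated for strictly unimodal payoffs and extended to multimodal payoffs in their Remark 5. The proof sorts the equilibrium points into three families and examines the eigenvalues of the Jacobian in each. For multimodal payoffs the list can be incomplete and the Jacobian can vanish (see the example in Section 3.1).

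The ODE is a replicator equation, and two of its properties are well known. The expected payoff increases along solutions [4, 5], and the flow preserves volume in suitable coordinates [5, 6]. The second property underlies the general theorem that only strict Nash equilibria are asymptotically stable [7, 8]. That theorem does not show that the remaining points are unstable, since a volume preserving flow can have stable centres.

Instability can be deduced from the theorem of Absil and Kurdyka [9] that the stable points of an analytic gradient ascent are its local maxima. The substitution $z_i=\sin^2\theta_i$ brings the ODE to that form. This route covers degenerate points, but it rests on the Łojasiewicz inequality.

This paper replaces both the eigenvalue analysis and the Łojasiewicz inequality by one integration. Within its face of the cube, a stable mixed point lies in a set of finite volume which the flow maps into itself. Since volume is preserved, the average payoff over this set cannot increase, and so no point of the set moves. This is impossible when consecutive mean payoffs differ. The reasoning is that of Poincaré's recurrence theorem, and the closest earlier argument is that of Flokas *et al.* [8], who use recurrence on a face to exclude asymptotic stability. The contribution here is the proof obtained by applying conservation of volume directly to the payoff.

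Section 2 describes the game and the algorithm. Section 3 derives the ODE and proves the stability theorem. Sections 4 and 5 treat the parallel algorithm and groups of players, and Section 6 concludes.

## 2. Problem formulation and algorithm

At instant $k$, player $i$ draws $a_i(k)\in\{0,1\}$ independently of the other players. The value $1$ stands for the first action and has probability $x_i(k)$. Each player then receives the payoff $\beta(k)$ and applies the $L_{R-I}$ update

$$x_i(k+1)=x_i(k)+b\,\xi_i(k),\qquad \xi_i(k)\triangleq\beta(k)\big(a_i(k)-x_i(k)\big). \tag{1}$$

Here $0<b\le1$, and $\mathbf x(0)\in[0,1]^N$ is fixed.

**Assumption 1.** *The payoff lies in $[0,1]$. Given the past and the current actions $\mathbf a$, its mean is $G(\mathbf a)\triangleq g_{a_1+\dots+a_N}$.*

This is assumed throughout, and it keeps $\mathbf x(k)$ in the cube $[0,1]^N$. The next assumption is used only where it is mentioned. Let $\mathbf a^i$ denote the vertex obtained from $\mathbf a$ by changing coordinate $i$.

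**Assumption 2 (no ties).** *$G(\mathbf a)\ne G(\mathbf a^i)$ for all $\mathbf a$ and $i$. Equivalently, $g_l\neq g_{l+1}$ for $0\le l<N$.*

A vertex $\mathbf a$ is a *pure Nash equilibrium* if $G(\mathbf a)\ge G(\mathbf a^i)$ for all $i$. It is *strict* if all these inequalities are strict. Thus the strict equilibria are the vertices whose number of ones is a strict local maximizer of $l\mapsto g_l$.

**Remark 1.** Under Assumption 2 every pure Nash equilibrium is strict. The unimodality condition of [2, Remark 3] says that $g_l$ increases strictly up to some index $l^*$ and decreases strictly afterwards. It therefore implies Assumption 2.

## 3. Analysis

The expected payoff at $\mathbf x$ is the polynomial

$$F(\mathbf x)\triangleq\sum_{\mathbf a\in\{0,1\}^N}G(\mathbf a)\prod_{i=1}^N x_i^{a_i}(1-x_i)^{1-a_i}.$$

It is affine in each variable, so

$$f_i\triangleq\frac{\partial F}{\partial x_i}=F|_{x_i=1}-F|_{x_i=0}$$

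*does not depend on $x_i$*. Also $|f_i|\le1$ on the cube. Write $E_k$ for expectation given the history before the actions at instant $k$ are drawn. Conditioning on $a_i(k)$ gives

$$E_k[\xi_i(k)]=h_i(\mathbf x(k)),\qquad h_i(\mathbf x)\triangleq x_i(1-x_i)f_i(\mathbf x). \tag{2}$$

The associated ODE is

$$\dot z_i=z_i(1-z_i)f_i(\mathbf z),\qquad i=1,\dots,N. \tag{3}$$

By uniqueness of solutions, a coordinate that starts at $0$ or $1$ stays there, and one that starts in $(0,1)$ stays in $(0,1)$. Hence solutions in the cube exist for all time, and every face is invariant.

The comparison of (1) with (3) is a standard martingale estimate, in the manner of Kurtz [10] and of Robbins and Siegmund [11]. Let $\mathbf z(0)=\mathbf x(0)$, and let $L$ be a Lipschitz constant of $\mathbf h$ on the cube for the Euclidean norm. Put

$$\mathbf e(k)\triangleq\mathbf x(k)-\mathbf z(kb),\qquad \boldsymbol\eta(k)\triangleq\frac1b\int_{kb}^{(k+1)b}\mathbf h(\mathbf z(t))\,dt,$$

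so that $\mathbf e(k+1)=\mathbf e(k)+b(\boldsymbol\xi(k)-\boldsymbol\eta(k))$. The vectors $\mathbf e,\boldsymbol\xi,\boldsymbol\eta,\mathbf h$ all have norm at most $\sqrt N$. In particular $\mathbf z$ moves at most $b\sqrt N$ in time $b$, and

$$\|\mathbf h(\mathbf x(k))-\boldsymbol\eta(k)\|\le L\big(\|\mathbf e(k)\|+b\sqrt N\big).$$

Expanding the square and using (2),

$$E_k\|\mathbf e(k+1)\|^2\le(1+2Lb)\|\mathbf e(k)\|^2+Cb^2,\qquad C\triangleq(2L+4)N.$$

Since $2L\le C$, the sequence

$$M_k\triangleq(1+Cb)^{-k}\big(\|\mathbf e(k)\|^2+b\big)$$

is a nonnegative supermartingale with $M_0=b$. The maximal inequality for such sequences states that $\Pr\{\sup_kM_k\ge\lambda\}\le M_0/\lambda$ for $\lambda>0$. If $\|\mathbf e(k)\|\ge\varepsilon$ for some $k\le T/b$, then $M_k\ge\varepsilon^2e^{-CT}$. This proves the following quantitative form of [2, Theorem 1].

**Theorem 1.** *Under Assumption 1, let $\mathbf X^b(t)\triangleq\mathbf x(k)$ for $kb\le t<(k+1)b$. For all $T,\varepsilon>0$,*

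$$\Pr\Big\{\sup_{0\le t\le T}\|\mathbf X^b(t)-\mathbf z(t)\|\ge\varepsilon+b\sqrt N\Big\}\le\frac{b\,e^{CT}}{\varepsilon^2}.$$

*Hence, as $b\to0$, $\mathbf X^b$ converges to $\mathbf z$ in probability, uniformly on bounded intervals, and therefore weakly.*

### 3.1. Equilibrium points of the ODE

Stability is understood in the sense of Lyapunov, within the cube, and *unstable* means not stable. Along a solution of (3),

$$\frac{d}{dt}F(\mathbf z)=\sum_i z_i(1-z_i)f_i(\mathbf z)^2\ \ge 0. \tag{4}$$

The only outside result needed is Liouville's theorem [12]: the flow of a smooth, bounded vector field on $\mathbb R^m$ with zero divergence preserves Lebesgue measure. Let $\mathbf p$ be an equilibrium point of (3).

**Case 1:** *$\mathbf p$ is a vertex*

Put $d_i\triangleq|z_i-p_i|$ and $s_i\triangleq(2p_i-1)f_i$. Then

$$\dot d_i=-d_i(1-d_i)\,s_i(\mathbf z),\qquad s_i(\mathbf p)=G(\mathbf p)-G(\mathbf p^i).$$

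If $\mathbf p$ is a strict Nash equilibrium, all the $s_i$ exceed some $c>0$ on a box $\max_i d_i<\delta\le\frac12$. In this box $\dot d_i\le-cd_i/2$ for every $i$, so $\mathbf p$ is asymptotically stable.

Otherwise $s_i(\mathbf p)\le0$ for some $i$. On the edge from $\mathbf p$ to $\mathbf p^i$ the function $s_i$ is constant, so $d_i$ never decreases, and $\mathbf p$ is not asymptotically stable. Under Assumption 2 the constant is negative. Then $d_i\to1$ from every other point of the edge, and $\mathbf p$ is unstable.

**Case 2:** *$\mathbf p$ is not a vertex*

Let $I\triangleq\{i:0<p_i<1\}$, and restrict (3) to the face on which $z_j=p_j$ for all $j\notin I$. The coordinates $y_i\triangleq\log\big(z_i/(1-z_i)\big)$, $i\in I$, identify the interior of this face with $\mathbb R^I$ and turn (3) into

$$\dot y_i=f_i,\qquad i\in I.$$

As $f_i$ does not depend on $y_i$, this field has zero divergence. Its flow $\varphi_t$ therefore preserves volume.

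Suppose that $\mathbf p$ is stable. For a small open ball $B$ about $\mathbf p$ in $\mathbb R^I$, the open set $V\triangleq\bigcup_{t\ge0}\varphi_t(B)$ is then bounded. Its subset $\varphi_1(V)$ has the same finite volume, so the two sets differ by a null set. Hence

$$\int_V F\circ\varphi_1\,d\mathbf y=\int_{\varphi_1(V)}F\,d\mathbf y=\int_V F\,d\mathbf y. \tag{5}$$

By (4), the continuous function $F\circ\varphi_1-F$ is nonnegative, so by (5) it vanishes on $V$. By (4) again, $f_i=0$ on $V$ for each $i\in I$. Being a polynomial in $\mathbf z$, each such $f_i$ vanishes on the whole closed face.

The face thus consists of equilibrium points, and $\mathbf p$ is not asymptotically stable. Moreover, evaluating $f_i$ at a vertex $\mathbf a$ of the face gives $G(\mathbf a)=G(\mathbf a^i)$. Under Assumption 2 this is a contradiction, so $\mathbf p$ is unstable.

The two cases together prove the main theorem.

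**Theorem 2.** *Let $g_0,\dots,g_N\in[0,1]$.*

*(a) An equilibrium point of (3) is asymptotically stable if and only if it is a strict Nash equilibrium.*

*(b) Under Assumption 2, every other equilibrium point is unstable. The stable points, the asymptotically stable points and the pure Nash equilibria then coincide.*

*In particular, if $g_l$ is strictly unimodal with its peak at $l^*$, the vertices with $l^*$ ones are asymptotically stable and all other equilibrium points are unstable.*

**Remark 2.** Part (a) gives the stable set described in [2, Remark 5] for every multimodal payoff. Assumption 2, which is implicit in that remark, cannot simply be dropped from part (b). For constant $g$, every point of the cube is stable and none is asymptotically stable.

**Example.** Let $N=3$ and $(g_0,g_1,g_2,g_3)=(0,1,0,1)$. Then $f_i=\prod_{j\ne i}(1-2z_j)$, and $(\frac12,\frac12,r)$ is an equilibrium point for every $r\in(0,1)$. For $r\ne\frac12$ it belongs to none of the three families in [2]. For $r=\frac12$ the Jacobian is zero, so linearization decides nothing. By Theorem 2(b) all these points are unstable.

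## 4. Parallel algorithm

In Algorithm A1 of [2], player $i$ is a module of $n$ automata which share the probability $x_i(k)$. At each instant $n$ copies of the game are played. Copy $j$ has actions $a_{ij}(k)$ and a payoff $\beta_j(k)$ satisfying Assumption 1. With $\tilde b\triangleq b/n$, the update is

$$x_i(k+1)=x_i(k)+\tilde b\sum_{j=1}^n\beta_j(k)\big(a_{ij}(k)-x_i(k)\big). \tag{6}$$

This is the average of $n$ updates of the form (1). So $\mathbf x(k)$ stays in the cube, and the increment is $b\,\boldsymbol\xi(k)$ with $|\xi_i(k)|\le1$ and $E_k[\boldsymbol\xi(k)]=\mathbf h(\mathbf x(k))$. These are the only properties of the algorithm used to prove Theorem 1.

Interpolating with step $\tilde b$ instead of $b$ replaces $\mathbf X^b(t)$ by $\mathbf X^b(nt)$. A constant change of time scale does not affect stability. This gives [2, Theorem 2] and the stability statement that follows it there.

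**Theorem 3.** *Fix $n$, and let Assumption 1 hold for each copy of the game. As $\tilde b\to0$, the process (6), interpolated with step $\tilde b$, converges weakly to the solution of $\dot{\mathbf z}=n\,\mathbf h(\mathbf z)$, $\mathbf z(0)=\mathbf x(0)$. Theorem 2 holds for this ODE.*

## 5. Groups of players

Let the players be divided into $m$ groups, and let the mean payoff be $g_{l_1\dots l_m}$ when $l_j$ members of group $j$ choose the first action. In [2, Section 6] only some of the equilibrium points of this game are analysed. Those with both pure and mixed players in one group are left open.

The proofs above never use the symmetry of $G$, and they apply to every function $G:\{0,1\}^N\to[0,1]$. Call two count vectors $(l_1,\dots,l_m)$ *neighbours* if they differ by one in a single entry and agree in the rest. Taking $G(\mathbf a)=g_{l_1\dots l_m}$ gives the following result.

**Theorem 4.** *For the game among groups, with payoffs in $[0,1]$, the ODE approximations of Theorems 1 and 3 hold. The asymptotically stable points of the ODE are exactly the vertices whose count vector has a strictly larger mean payoff than each of its neighbours. If neighbouring count vectors always have different mean payoffs, all other equilibrium points are unstable.*

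## 6. Conclusions

For a Goore game without ties, the stable points of the $L_{R-I}$ ODE are the pure Nash equilibria. At a vertex this follows from the signs of the payoff differences. Every other equilibrium point, degenerate or not, is shown to be unstable by the single identity (5). The same argument serves for unimodal and multimodal payoffs, for modules of automata and for groups of players. The stability statements concern the ODE, which approximates the algorithm on bounded time intervals. The limit of the algorithm as $k\to\infty$ with $b$ fixed is a separate question and has not been addressed.
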